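# SUMS OF SQUARES AND THE LARGEST NUCLEAR NORM OF A REAL TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $m\times n\times s$ tensor satisfies $\|A\|_*\le\sqrt{mn}\,\|A\|$. It is known that a nonzero tensor attains equality exactly when $(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_n^2)$ is a sum of $s$ squares of real bilinear forms. We prove that this requires $s>\frac12(mn)^{3/5}$. To our knowledge, this is the first superlinear lower bound for Hurwitz's sums-of-squares problem over $\mathbb R$. The same exponent was known for formulas with integer coefficients. We also prove a stable version: if $n\le s\le\frac13n^{6/5}$, then every real $n\times n\times s$ tensor satisfies $\|A\|_*\le\bigl(1-10^{-5}(n/s)^{11}\bigr)\,n\|A\|$.

## 1. Introduction

The nuclear norm of a 3-tensor $A\in\mathbb R^{m\times n\times s}$ is

$$\|A\|_*:=\min\Bigl\{\sum_{k=1}^r\|x_k\|\|y_k\|\|z_k\| : A=\sum_{k=1}^r x_k\otimes y_k\otimes z_k,\ r\in\mathbb N\Bigr\},$$

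where all vectors are real. Friedland and Lim [2] showed that it is NP-hard to compute. They also bounded it by the nuclear norms of the flattenings of $A$ (see also [8]). In terms of the Hilbert–Schmidt norm $\|A\|$, those bounds give

$$\|A\|_*\le\sqrt{mn}\,\|A\|. \tag{1}$$

For $s\ge mn$ the constant is plainly the best possible. Over $\mathbb R$ it can remain so for smaller $s$. For example, one of the $2\times2\times2$ tensors used in [2] to exhibit dependence on the base field has $\|A\|_*=2\|A\|$. That tensor is essentially the multiplication of complex numbers. We ask how small $s$ can be if (1) is sharp, or nearly sharp.

Li, Nakatsukasa, Soma and Uschmajew [12] showed that sharpness is equivalent to the existence of an identity

$$(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_n^2)=z_1^2+\dots+z_s^2, \tag{2}$$

with each $z_k$ a real bilinear form in $x$ and $y$. This is called a *sums-of-squares formula of size* $[m,n,s]$. Hurwitz [9] asked in 1898 which sizes occur, and proved that $[n,n,n]$ occurs only for $n=1,2,4,8$. The history of the problem is told in [16].

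Take $m=n$. The classical Hurwitz–Radon formulas give real identities with $s=O(n^2/\log n)$. Lower bounds over $\mathbb R$ have come mainly from topology, beginning with Hopf [4] and Stiefel [17]. The best that we know of is $s\ge(2-o(1))n$; see [10, 11] and the account in [6]. An argument that uses only the absence of zero divisors in $(x,y)\mapsto z$ cannot pass $2n-1$, because multiplication of polynomials has no zero divisors either.

Hrubeš, Wigderson and Yehudayoff [7] proved $s=\Omega(n^{6/5})$ for formulas with *integer* coefficients. In such a formula every monomial $x_iy_j$ occurs in exactly one $z_k$, with coefficient $\pm1$, and their proof is combinatorial. We remove the restriction on the coefficients and also allow the identity to hold only approximately. Our results are as follows.

(i) A formula of size $[m,n,s]$ over $\mathbb R$, or over any formally real field, has $s>\frac12(mn)^{3/5}$.

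(ii) If $n\le s\le\frac13n^{6/5}$, then the maximum of $\|A\|_*/\|A\|$ over $\mathbb R^{n\times n\times s}$ lies between $\bigl(1-3(n/s)^{1/2}\bigr)n$ and $\bigl(1-10^{-5}(n/s)^{11}\bigr)n$. The upper bound is the new part.

(iii) There is an absolute constant $c>0$ such that every real $n\times\dots\times n$ tensor of order $d\ge3$, with $n\ne1,2,4,8$, satisfies $\|A\|_*\le(1-c)\,n^{(d-1)/2}\|A\|$.

The proofs of (i) and (ii) use no topology. The Gram matrix of a formula has the form $P=I+R$, where $R$ changes sign under partial transposition. If $s$ is small, then $R$ is large. On a real product vector, however, the leading term $R\otimes R\otimes R$ of $P\otimes P\otimes P$ contributes nothing. We construct, from $P$ itself, real product vectors on which $P\otimes P\otimes P$ must nevertheless be large.

Several ingredients have antecedents in quantum information theory. The partial transpose was introduced there by Peres [14], and the invariance of real product states under it underlies [1]. Testing a Kronecker product on vectors that are entangled across its factors is the method behind counterexamples to multiplicativity such as [3]. The cubic trace in Lemma 4.2 is a relative of the third moment of the partial transpose, which Nezami and Walter [13] used to measure tripartite entanglement.

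**1.1. Outline.** Section 2 recalls the link between (1) and (2). Section 3 collects estimates for the Gram matrix of a tensor. In Section 4 we prove a trace inequality that holds for every real 3-tensor of spectral norm at most one. We deduce (i) over $\mathbb R$ in Section 5, and (ii) and (iii) in Section 6. Section 7 treats other base fields and states what remains open.

## 2. Nuclear norm and sums of squares

Until Section 7, all vectors, matrices and tensors are real. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $[n]=\{1,\dots,n\}$.

We regard $T\in\mathbb R^{m\times n\times s}$ as a family of vectors $t_{ia}\in\mathbb R^s$, with $i\in[m]$ and $a\in[n]$, and also as the bilinear map

$$T(x,y)=\sum_{i,a}x_iy_a\,t_{ia}.$$

Its spectral norm is

$$\|T\|_\sigma:=\max\{\|T(x,y)\|:\|x\|=\|y\|=1\}.$$

This norm is dual to the nuclear norm [2]. For a matrix, $\|\cdot\|_\sigma$ denotes the operator norm. A formula (2) is the same thing as a tensor with $\|T(x,y)\|=\|x\|\|y\|$ for all $x,y$.

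Define

$$\nu(m,n,s):=\max\{\|A\|_*/\|A\| : 0\ne A\in\mathbb R^{m\times n\times s}\}.$$

The next lemma is known [12]. Its first assertion says that $1/\nu$ is the best rank-one approximation ratio of Qi [15].

**Lemma 2.1.** *We have*

$$\nu(m,n,s)=\max_{T\neq0}\frac{\|T\|}{\|T\|_\sigma}\le\sqrt{mn}.$$

*Equality holds on the right if and only if there is a real formula of size $[m,n,s]$.*

*Proof.* Both maxima equal the maximum of $\langle A,T\rangle/(\|A\|\|T\|_\sigma)$ over nonzero $A$ and $T$.

Let $\|T\|_\sigma=1$, and let $x,y$ be independent and uniformly distributed on the unit spheres. Then

$$\|T\|^2=mn\,\mathbb E\|T(x,y)\|^2\le mn.$$

By continuity, equality means that $\|T(x,y)\|=1$ for all unit vectors $x,y$. $\square$

## 3. The Gram matrix and its partial transpose

From now on $m\le n$. The indices $h,i,j,k,l$ run over $[m]$, and the indices $a,b,c,f,g$ run over $[n]$.

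For a matrix $D$ acting on $\mathbb R^m\otimes\mathbb R^n$, the *partial transpose* $D^\Gamma$ is defined by

$$D^\Gamma_{ia,jb}:=D_{ib,ja}.$$

This involution permutes the entries of $D$. It fixes $I$, and it preserves symmetry, the trace and the Hilbert–Schmidt inner product. In particular,

$$\operatorname{tr}(D^\Gamma E)=\operatorname{tr}(DE^\Gamma)\qquad\text{for symmetric } D,E. \tag{3}$$

**Lemma 3.1.** *Let $D$ be positive semidefinite, and suppose that $\langle x\otimes y,D(x\otimes y)\rangle\le\kappa$ for all unit vectors $x,y$. Then $\|D\|_\sigma\le\kappa m$ and $\|D^\Gamma\|_\sigma\le\kappa m$.*

*Proof.* Let $v=\sum_{p=1}^m\sigma_p\,x_p\otimes y_p$ be a singular value decomposition of a unit vector. Then

$$\langle v,Dv\rangle=\sum_{p,q}\sigma_p\sigma_q\langle x_p\otimes y_p,D(x_q\otimes y_q)\rangle,$$

$$\langle v,D^\Gamma v\rangle=\sum_{p,q}\sigma_p\sigma_q\langle x_p\otimes y_q,D(x_q\otimes y_p)\rangle.$$

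By the Cauchy–Schwarz inequality for $D$, each inner product on the right has modulus at most $\kappa$. Finally, $(\sum_p\sigma_p)^2\le m$. $\square$

To a tensor $T$ we attach its Gram matrix $P$, the partial traces $P_X$ and $P_Y$, and a defect $Q$:

$$P_{ia,jb}:=\langle t_{ia},t_{jb}\rangle,\qquad (P_X)_{ij}:=\sum_aP_{ia,ja},\qquad (P_Y)_{ab}:=\sum_iP_{ia,ib},$$

$$Q:=I-\tfrac12(P+P^\Gamma). \tag{4}$$

The matrix $P$ is positive semidefinite, has trace $\|T\|^2$, and has rank at most $s$. Hence

$$(\operatorname{tr}P)^2\le s\,\|P\|^2. \tag{5}$$

Our upper bounds on $\nu$ depend on $s$ only through (5).

**Lemma 3.2.** *Let $\|T\|_\sigma\le1$, and write $\|T\|^2=(1-\delta)mn$. Then*

(a) $0\preceq P_X\preceq nI$ *and* $0\preceq P_Y\preceq mI$;

(b) $\|P\|_\sigma\le m$ *and* $\|P^\Gamma\|_\sigma\le m$;

(c) $\|Q\|^2\le\frac12(m+2)\,\delta mn$.

*In particular, if $T$ is a sums-of-squares formula, then $P^\Gamma=2I-P$.*

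*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Then $\langle x,P_Xx\rangle=\sum_a\|T(x,e_a)\|^2$, which lies between $0$ and $n\|x\|^2$. The same argument applies to $P_Y$, and (a) follows. Part (b) is Lemma 3.1 with $\kappa=1$.

For (c), note that $Q$ is symmetric and $Q^\Gamma=Q$. Thus $Q_{ia,jb}$ is symmetric in $(i,j)$, and separately in $(a,b)$. Define the symmetric $n\times n$ matrix $Q(x)$ by

$$Q(x)_{ab}=\sum_{i,j}x_ix_jQ_{ia,jb}.$$

Since $\langle y,Q(x)y\rangle=\|x\|^2\|y\|^2-\|T(x,y)\|^2$, we have $0\preceq Q(x)\preceq\|x\|^2I$. Therefore

$$\|Q(x)\|^2\le\|x\|^2\operatorname{tr}Q(x).$$

Now let $x$ be a standard Gaussian vector in $\mathbb R^m$. For every symmetric matrix $C$,

$$\mathbb E\langle x,Cx\rangle^2\ge2\|C\|^2,\qquad \mathbb E\,\|x\|^2\langle x,Cx\rangle=(m+2)\operatorname{tr}C.$$

Taking expectations gives $2\|Q\|^2\le(m+2)\operatorname{tr}Q$, and $\operatorname{tr}Q=\delta mn$. $\square$

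## 4. Three copies of a real tensor

Throughout this section $\|T\|_\sigma\le1$. Let $M:=P^{1/2}$ be the positive semidefinite square root, and put

$$B:=(MP^\Gamma)^\Gamma. \tag{6}$$

For $l\in[m]$ and $f\in[n]$, define $w^{lf}\in(\mathbb R^m\otimes\mathbb R^n)^{\otimes3}$ by

$$w^{lf}_{ia,\,jb,\,kc}:=M_{ic,lb}\,M_{ja,kf}. \tag{7}$$

The first factor depends on $(i,b,c)$ and the second on $(a,j,k)$. So each of the pairs $ia$, $jb$, $kc$ gives one index to each factor.

For symmetric matrices $E_1,E_2,E_3$ on $\mathbb R^m\otimes\mathbb R^n$, let

$$\Omega(E_1,E_2,E_3):=\sum_{l,f}\bigl\langle w^{lf},(E_1\otimes E_2\otimes E_3)\,w^{lf}\bigr\rangle.$$

We will estimate $\Omega(P,P,P)$ from above and from below.

**Lemma 4.1.** *For symmetric $E_1,E_2,E_3$,*

$$\Omega(E_1^\Gamma,E_2^\Gamma,E_3^\Gamma)=\Omega(E_1,E_2,E_3). \tag{8}$$

*Moreover, for every permutation $(p,q,r)$ of $(1,2,3)$,*

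$$|\Omega(E_1,E_2,E_3)|\le mn\,\|E_p\|_\sigma\|E_q\|\|E_r\|. \tag{9}$$

*Proof.* Fix $l,f$, and write the right side of (7) as $u_{ibc}v_{ajk}$. The corresponding term of $\Omega$ is

$$\sum u_{ibc}\,u_{i'b'c'}\,v_{ajk}\,v_{a'j'k'}\,(E_1)_{ia,i'a'}(E_2)_{jb,j'b'}(E_3)_{kc,k'c'}.$$

Exchange the summation variables $(a,j,k)$ and $(a',j',k')$. The product of the $u$'s and $v$'s does not change. The three matrix entries become

$$(E_1)_{ia',i'a},\qquad (E_2)_{j'b,jb'},\qquad (E_3)_{k'c,kc'}.$$

Since $E_2$ and $E_3$ are symmetric, these are $(E_1^\Gamma)_{ia,i'a'}$, $(E_2^\Gamma)_{jb,j'b'}$ and $(E_3^\Gamma)_{kc,k'c'}$. This proves (8).

Next, the symmetry of $M$ and the identity $M^2=P$ give

$$\sum_{l,f,j,b,k,c}w^{lf}_{ia,jb,kc}\,w^{lf}_{i'a',jb,kc}=\Bigl(\sum_cP_{ic,i'c}\Bigr)\Bigl(\sum_jP_{ja,ja'}\Bigr),$$

$$\sum_{l,f,i,a,k,c}w^{lf}_{ia,jb,kc}\,w^{lf}_{ia,j'b',kc}=\Bigl(\sum_aP_{ja,j'a}\Bigr)\Bigl(\sum_lP_{lb,lb'}\Bigr),$$

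$$\sum_{l,f,i,a,j,b}w^{lf}_{ia,jb,kc}\,w^{lf}_{ia,jb,k'c'}=\Bigl(\sum_fP_{kf,k'f}\Bigr)\Bigl(\sum_iP_{ic,ic'}\Bigr).$$

All three matrices equal $P_X\otimes P_Y$, and $P_X\otimes P_Y\preceq mnI$ by Lemma 3.2(a).

Let $\hat E_q$ act as $E_q$ on the $q$th copy of $\mathbb R^m\otimes\mathbb R^n$ and as the identity on the other two. Then

$$\sum_{l,f}\|\hat E_qw^{lf}\|^2=\operatorname{tr}\bigl(E_q^2(P_X\otimes P_Y)\bigr)\le mn\|E_q\|^2.$$

Since

$$\Omega(E_1,E_2,E_3)=\sum_{l,f}\langle\hat E_qw^{lf},\hat E_p\hat E_rw^{lf}\rangle,$$

the Cauchy–Schwarz inequality gives (9). $\square$

**Lemma 4.2.** *We have*

$$\bigl(\operatorname{tr}(B^2P^\Gamma)\bigr)^2\le(mn)^2\,\Omega(P,P,P).$$

*Proof.* Define two families of vectors in $(\mathbb R^s)^{\otimes3}$:

$$\xi^{lf}:=\sum_{i,a,j,b,k,c} w^{lf}_{ia,jb,kc}\;t_{ia}\otimes t_{jb}\otimes t_{kc},\qquad \zeta^{lf}:=\sum_{h,g}t_{hg}\otimes t_{lg}\otimes t_{hf}.$$

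The first family satisfies $\sum_{l,f}\|\xi^{lf}\|^2=\Omega(P,P,P)$. For the second,

$$\sum_{l,f}\|\zeta^{lf}\|^2=\sum P_{hg,h'g'}P_{lg,lg'}P_{hf,h'f}=\operatorname{tr}\bigl(P(P_X\otimes P_Y)\bigr)\le mn\operatorname{tr}P\le(mn)^2.$$

By the Cauchy–Schwarz inequality, it remains to show that $\sum_{l,f}\langle\xi^{lf},\zeta^{lf}\rangle=\operatorname{tr}(B^2P^\Gamma)$. Summing over all ten indices, we have

$$\sum_{l,f}\langle\xi^{lf},\zeta^{lf}\rangle=\sum M_{ic,lb}\,M_{ja,kf}\,P_{ia,hg}\,P_{jb,lg}\,P_{kc,hf}.$$

Since $P_{jb,lg}=P^\Gamma_{lb,jg}$, the sum over $l,b$ gives

$$\sum_{l,b}M_{ic,lb}P_{jb,lg}=(MP^\Gamma)_{ic,jg}=B_{ig,jc}.$$

Since $P_{kc,hf}=P^\Gamma_{kf,hc}$, the sum over $k,f$ gives

$$\sum_{k,f}M_{ja,kf}P_{kc,hf}=(MP^\Gamma)_{ja,hc}=B_{jc,ha}.$$

Finally, $P_{ia,hg}=P^\Gamma_{ha,ig}$. What is left is

$$\sum B_{ig,jc}\,B_{jc,ha}\,P^\Gamma_{ha,ig}=\operatorname{tr}(B^2P^\Gamma).\qquad\square$$

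**Theorem 4.3.** *Let $m\le n$, and let $T\in\mathbb R^{m\times n\times s}$ satisfy $\|T\|_\sigma\le1$. Let $P$ be its Gram matrix, and define $Q$ and $B$ by (4) and (6). Then*

$$\bigl(\operatorname{tr}(B^2P^\Gamma)\bigr)^2\le3(mn)^3\,\|P\|\,\bigl(\|P\|+m\|Q\|\bigr). \tag{10}$$

*Proof.* Put $P':=-P^\Gamma$ and $S:=I-Q$, so that $P-P'=2S$. Because the number of copies is odd, (8) gives

$$\Omega(P',P',P')=-\Omega(P,P,P).$$

Therefore

$$\begin{aligned}\Omega(P,P,P)&=\tfrac12\bigl(\Omega(P,P,P)-\Omega(P',P',P')\bigr)\\&=\Omega(S,P,P)+\Omega(P',S,P)+\Omega(P',P',S).\end{aligned}$$

In each of the three terms, substitute $S=I-Q$ and apply (9), using $\|P'\|=\|P\|$. In the part containing $I$, put the operator norm on $I$. This gives the bound $mn\|P\|^2$. In the part containing $Q$, put the operator norm on one of the other two matrices. By Lemma 3.2(b), this gives the bound $mn\cdot m\|P\|\|Q\|$. Hence

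$$\Omega(P,P,P)\le3mn\,\|P\|\bigl(\|P\|+m\|Q\|\bigr).$$

Now apply Lemma 4.2. $\square$

## 5. Real sums-of-squares formulas have superlinear size

For an exact formula, $P^\Gamma$ is a polynomial in $P$. This lets us bound the left side of (10) from below in terms of the eigenvalues of $P$.

**Theorem 5.1.** *If there is a sums-of-squares formula of size $[m,n,s]$ over $\mathbb R$, then*

$$s>\tfrac12(mn)^{3/5}.$$

*Equivalently, $\nu(m,n,s)<\sqrt{mn}$ whenever $s\le\frac12(mn)^{3/5}$.*

*Proof.* We may assume that $m\le n$. Let $T$ be the formula and put $N:=mn$. Then $\operatorname{tr}P=N$, and Lemma 3.2 gives $Q=0$ and $P^\Gamma=2I-P$. Define

$$\lambda:=\|P\|^2/N.$$

By (5) we have $s\ge N/\lambda$, so it is enough to prove that $\lambda<2N^{2/5}$.

Suppose that $\lambda\ge2N^{2/5}$. Since $\lambda\le\|P\|_\sigma\le m\le N^{1/2}$, it follows that $N\ge2^{10}$ and $\lambda\ge32$. Consequently

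$$2\sqrt m\le2N^{1/4}\le2(\lambda/2)^{5/8}\le\tfrac1{16}\lambda^{3/2}. \tag{11}$$

The matrix $MP^\Gamma=P^{1/2}(2I-P)$ is symmetric, and therefore so is $B$. By (3),

$$\alpha:=\operatorname{tr}(BP)=\operatorname{tr}\bigl(P^{1/2}(2I-P)^2\bigr).$$

We first bound $\alpha$ from below. Let $\mu_1,\dots,\mu_r$ be the positive eigenvalues of $P$. The weights $\mu_p/N$ sum to one, and the mean of the $\mu_p$ with these weights is $\lambda$. The function

$$\varphi(\mu):=\mu^{-1/2}(\mu-2)^2=\mu^{3/2}-4\mu^{1/2}+4\mu^{-1/2}$$

is convex on $(0,\infty)$. Jensen's inequality and $\lambda\ge32$ give

$$\frac\alpha N=\sum_p\frac{\mu_p}N\varphi(\mu_p)\ge\varphi(\lambda)\ge\Bigl(\frac{15}{16}\Bigr)^2\lambda^{3/2}\ge\frac78\lambda^{3/2}. \tag{12}$$

The Cauchy–Schwarz inequality gives

$$\alpha^2=\langle BM,M\rangle^2\le\|BM\|^2\|M\|^2=N\operatorname{tr}(B^2P).$$

Also, since $\|P\|_\sigma\le m$,

$$\operatorname{tr}B^2=\|MP^\Gamma\|^2=\operatorname{tr}\bigl(P(2I-P)^2\bigr)\le\sqrt m\,\alpha.$$

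Together with (11) and (12), these two estimates yield

$$-\operatorname{tr}(B^2P^\Gamma)=\operatorname{tr}(B^2P)-2\operatorname{tr}B^2\ge\alpha\Bigl(\frac\alpha N-2\sqrt m\Bigr)\ge\frac78\cdot\frac{13}{16}\,N\lambda^3\ge\frac23N\lambda^3.$$

The right side of (10) equals $3N^4\lambda$. Hence $\frac49N^2\lambda^6\le3N^4\lambda$, that is, $\lambda^5\le\frac{27}4N^2$. This contradicts $\lambda^5\ge32N^2$.

The second formulation follows from Lemma 2.1. $\square$

## 6. The largest nuclear norm of a real tensor

Theorem 4.3 does not require $Q$ to vanish, so it also measures how far (1) is from being sharp. We treat the case $m=n$.

**Theorem 6.1.** *Let $n\le s\le\frac13n^{6/5}$. Then every $A\in\mathbb R^{n\times n\times s}$ satisfies*

$$\|A\|_*\le\Bigl(1-10^{-5}\Bigl(\frac ns\Bigr)^{11}\Bigr)\,n\,\|A\|.$$

*Proof.* By Lemma 2.1, we may choose $T$ with $\|T\|_\sigma=1$ and

$$\nu(n,n,s)^2=\|T\|^2=(1-\delta)n^2.$$

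Since $\sqrt{1-\delta}\le1-\delta/2$, it is enough to prove that $\delta\ge2\cdot10^{-5}(n/s)^{11}$. Suppose that this fails.

Put $\tau:=\|P\|^2/n^3$. We have $\tau\le1$, because $\|P\|^2\le\|P\|_\sigma\operatorname{tr}P\le n^3$. By (5),

$$\tau\ge(1-\delta)^2\,n/s\ge0.999\,n/s.$$

The assumptions on $s$ and $\delta$ now give

$$\frac1n\le\frac{\tau^5}{200},\qquad \sqrt\delta\le\frac{\tau^{11/2}}{200},\qquad\text{and so}\qquad\varepsilon:=\frac1n+\sqrt\delta\le\frac{\tau^3}{100}. \tag{13}$$

In particular $n\ge2$, so Lemma 3.2(c) gives $\|Q\|\le\sqrt\delta\,n^{3/2}$. By (10) and (13),

$$\bigl(\operatorname{tr}(B^2P^\Gamma)\bigr)^2\le3n^{10}\Bigl(\frac\tau n+\sqrt{\delta\tau}\Bigr)\le0.03\,\tau^6n^{10}. \tag{14}$$

We next bound the same trace from below. Let $S=I-Q$, so that $P^\Gamma=2S-P$. Then

$$B=E-H,\qquad\text{where}\quad H:=(P^{3/2})^\Gamma,\quad E:=2(MS)^\Gamma.$$

The matrix $H$ is symmetric, and $\|H\|^2=\operatorname{tr}P^3\le n^4$. Since $P^{3/2}\preceq\sqrt n\,P$, Lemma 3.1 gives $\|H\|_\sigma\le n^{3/2}$. Moreover,

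$$\|E\|\le2\bigl(\|M\|+\|M\|_\sigma\|Q\|\bigr)\le2\bigl(n+\sqrt\delta\,n^2\bigr)=2\varepsilon n^2.$$

It follows that

$$\bigl|\operatorname{tr}(B^2P^\Gamma)-\operatorname{tr}(H^2P^\Gamma)\bigr|\le\|P^\Gamma\|_\sigma\bigl(2\|H\|\|E\|+\|E\|^2\bigr)\le8\varepsilon n^5,$$

and that

$$|\operatorname{tr}(H^2S)|\le\|H\|^2+\|H\|_\sigma\|H\|\|Q\|\le\varepsilon n^5.$$

Using $P^\Gamma=2S-P$ once more, we obtain

$$-\operatorname{tr}(B^2P^\Gamma)\ge\operatorname{tr}(H^2P)-10\varepsilon n^5. \tag{15}$$

To estimate $\operatorname{tr}(H^2P)$, we start from (3), which gives

$$-\operatorname{tr}(HP)=-\operatorname{tr}(P^{3/2}P^\Gamma)=\operatorname{tr}P^{5/2}-2\operatorname{tr}(P^{3/2}S).$$

By Hölder's inequality,

$$\operatorname{tr}P^{5/2}\ge\frac{(\operatorname{tr}P^2)^{3/2}}{(\operatorname{tr}P)^{1/2}}\ge\tau^{3/2}n^{7/2}.$$

On the other hand,

$$|\operatorname{tr}(P^{3/2}S)|\le\operatorname{tr}P^{3/2}+\|P^{3/2}\|\|Q\|\le n^{5/2}+\sqrt\delta\,n^{7/2}=\varepsilon n^{7/2}.$$

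Thus $|\operatorname{tr}(HP)|\ge(\tau^{3/2}-2\varepsilon)n^{7/2}\ge0.98\,\tau^{3/2}n^{7/2}$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(H^2P)\ge\frac{(\operatorname{tr}(HP))^2}{\operatorname{tr}P}\ge0.96\,\tau^3n^5.$$

Now (13) and (15) give $-\operatorname{tr}(B^2P^\Gamma)\ge0.86\,\tau^3n^5$, which contradicts (14). $\square$

The deficit in Theorem 6.1 does have to decay like a power of $n/s$. This follows from a standard Gaussian estimate, which we include for comparison.

**Proposition 6.2.** *For all $n$ and $s$, we have $\nu(n,n,s)\ge\bigl(1-3\sqrt{n/s}\bigr)n$.*

*Proof.* Let $G\in\mathbb R^{n\times n\times s}$ have independent standard Gaussian entries. For unit vectors,

$$\|x\otimes y\otimes z-x'\otimes y'\otimes z'\|^2\le\|x-x'\|^2+\|y-y'\|^2+\|z-z'\|^2.$$

Indeed, both sides are affine in each of $\langle x,x'\rangle$, $\langle y,y'\rangle$, $\langle z,z'\rangle$, and the inequality holds when each of these is $\pm1$.

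The Sudakov–Fernique inequality [18] says that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. It gives $\mathbb E\|G\|_\sigma\le2\sqrt n+\sqrt s$. The variance of $\|G\|$ is at most one, so $\mathbb E\|G\|\ge\sqrt{n^2s-1}$. By Lemma 2.1,

$$\nu(n,n,s)\ge\frac{\sqrt{n^2s-1}}{\sqrt s+2\sqrt n}\ge\Bigl(1-\frac1{n^2s}-2\sqrt{\frac ns}\Bigr)n\ge\Bigl(1-3\sqrt{\frac ns}\Bigr)n.\qquad\square$$

For $n=1,2,4,8$, the bound $\|A\|_*\le n^{(d-1)/2}\|A\|$ is sharp in every order $d$ [12]. Every other dimension misses it by a fixed proportion.

**Corollary 6.3.** *There is an absolute constant $c>0$ with the following property. If $d\ge3$ and $n\notin\{1,2,4,8\}$, then every real $n\times\dots\times n$ tensor $A$ of order $d$ satisfies*

$$\|A\|_*\le(1-c)\,n^{(d-1)/2}\|A\|.$$

*For $n\ge243$ one may take $c=10^{-5}$.*

*Proof.* For $n\ge243$, Theorem 6.1 applies with $s=n$. For each of the finitely many remaining $n$, Hurwitz's theorem and Lemma 2.1 give $\nu(n,n,n)<n$. Thus $\nu(n,n,n)\le(1-c)n$ for an absolute $c>0$.

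For $J\in[n]^{d-3}$, let $A_J$ be the 3-tensor obtained by setting the last $d-3$ indices of $A$ equal to $J$. Then

$$\|A\|_*\le\sum_J\|A_J\|_*\le(1-c)n\sum_J\|A_J\|\le(1-c)\,n\cdot n^{(d-3)/2}\|A\|.\qquad\square$$

Theorem 6.1 also bounds the size of approximate formulas. These are the same as linear maps that nearly preserve the norms of all real rank-one matrices.

**Corollary 6.4.** *Let $0<\eta<1$, and let $T\in\mathbb R^{n\times n\times s}$ satisfy $1-\eta\le\|T(x,y)\|^2\le1+\eta$ for all unit vectors $x,y$. Then*

$$s\ge\tfrac13\,n\min\{\eta^{-1/11},\,n^{1/5}\}.$$

*Proof.* For $x\ne0$ the map $T(x,\cdot)$ is injective, so $s\ge n$. By Lemma 2.1,

$$\nu(n,n,s)\ge n\sqrt{\frac{1-\eta}{1+\eta}}\ge(1-\eta)n.$$

If $s\le\frac13n^{6/5}$, then Theorem 6.1 gives $\eta\ge10^{-5}(n/s)^{11}$. The claim follows because $10^5<3^{11}$. $\square$

## 7. Other base fields

A field is *formally real* if $-1$ is not a sum of squares in it.

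**Corollary 7.1.** *A formula of size $[m,n,s]$ over a formally real field has $s>\frac12(mn)^{3/5}$.*

*Proof.* The existence of a formula of a given size is the solvability of a finite system of polynomial equations with integer coefficients. A formally real field embeds in a real closed field. By Tarski's transfer principle, such a system has a solution in a real closed field only if it has one in $\mathbb R$. Now apply Theorem 5.1. $\square$

For integer coefficients this recovers the exponent of [7] by a different method, but does not improve it.

Over $\mathbb C$, the questions about (1) and (2) are no longer equivalent. For the complex nuclear norm, (1) is sharp only when $s\ge mn$; compare [12]. Indeed, the projections onto complex product vectors span the space of Hermitian matrices, so sharpness forces $P=I$.

The polynomial identity (2), by contrast, has complex solutions with $m=n$ and $s=O(n^{1.62})$, as Hrubeš showed [5]. A lower bound $s=\Omega(n^{1+\epsilon})$ for complex solutions, with $\epsilon>0$ fixed, would imply an exponential lower bound for noncommutative circuits computing the permanent [6]. Our proof needs $P$ to be positive semidefinite, and it gives no bound for complex solutions.

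Over $\mathbb R$, the least $s$ that admits a formula of size $[n,n,s]$ lies between $\frac12n^{6/5}$ and $O(n^2/\log n)$. We do not determine its order of growth. Nor do we determine the correct power of $n/s$ in Theorem 6.1, for which our bounds are $\frac12$ and $11$.
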